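# The Limit Sets of Learning in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study exponential learning in an arbitrary finite game when payoffs are observed with Brownian noise. The noise may have any intensity, provided that it is nondegenerate and that no player controls the covariance of their own observations. We show that play converges almost surely to the two-dimensional skeleton of the strategy space. However large the game, the limit set is a union of vertices, edges, triangles and squares, so at most two players randomize at any limit point. Dimension two is optimal. If the game has no payoff ties, we show further that the edges of the limit set form a strongly connected graph under better replies. Thus, from every initial score, play either converges to a strict Nash equilibrium or settles on a union of improvement cycles, possibly with some two-dimensional faces filled in. As an application, learning converges to equilibrium in every congestion game without ties, at every noise level.**

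## I. Introduction

The first thing one wants to know about a learning rule is where it leads. For exponential learning, in which players keep cumulative scores and favor high scorers exponentially, this is hard to say even when observations are perfect. The resulting replicator dynamics can be chaotic [1] or recurrent [2] in the interior of the strategy space. Papadimitriou and Piliouras [3] proposed that the outcome should nevertheless be readable from the game's graph of better replies. Part of this picture is correct [4]. However, Biggar and Papadimitriou [5] refuted the conjectured correspondence between attractors and sink components, and Abbadi, Laraki and Mertikopoulos [6] showed that a set closed under better replies can span an unstable region. In these examples, orbits escape through mixed strategies that the graph does not see.

Mertikopoulos and Moustakas [7] asked what happens when the scores are perturbed by noise. They proved that iteratively dominated strategies die out at every noise level, and they ended by asking about games that are not dominance-solvable. Their simulations of a congestion game suggested convergence to a pure equilibrium even under very loud noise.

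The answers obtained since then are local or partial. Strict equilibria are stochastically asymptotically stable [8], [9], and invariant measures have been studied in zero-sum games [10]. The closest general results are those of Cauvin, Legacci and Mertikopoulos [11]. They show that each player comes near a pure strategy infinitely often, that play approaches the boundary along a subsequence, and that only pure Nash equilibria can be limits. They also characterize the stochastically asymptotically stable faces. This leaves open whether play converges, and what its limit set looks like when it does not.

We describe the limit set in general games, under a structural condition on the noise that is stated in section III and includes every constant nondegenerate covariance. There are two results.

1. *In every game, the limit set is almost surely a connected union of faces of dimension at most two.*
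2. *In every game without ties, the vertices and edges of the limit set form a strongly connected graph under better replies.*

So arbitrarily weak noise removes all limit points from the interiors of faces of dimension three or more, and what remains is organized by better replies.

Several ingredients are classical. Score dynamics preserve volume [12], [13]. The smoothing estimate and the entropy method of section IV go back to Nash [14]. Slow entropy growth is used to obtain regularity in [15], and the Fisher information of marginals controls near-collisions of vortices in [16]. Piecewise linear approximations of replicator flows are developed in [17]. The new steps are an estimate that combines Fisher information with smoothing inside a face, and an argument showing that play cannot keep passing through a two-dimensional face while avoiding one of its edges.

*Outline:* Section II recalls the example of [7], and section III sets up the model. Section IV contains three estimates on the scores. The two main theorems are proved in sections V and VI, and section VII extends them to Tsallis and log-barrier learning.

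*Notation and Conventions:* We write $i,j$ for players, $\mu,\mu'$ for pure strategies and $\alpha,\beta$ for pure profiles. The positive constants $C,c$ may change from line to line. They may depend on the game, the noise and the initial condition, but not on time or on the scales $r,R,T$.

## II. A Motivating Example: Choosing a Wireless Node

In the scenario of [7], each of $N$ users connects to one of several nodes. If $N_\mu$ users select node $\mu$, each of them obtains the throughput $q_\mu/N_\mu$, where $q_\mu>0$ is the strength of the node. Every profitable deviation increases Rosenthal's potential [18],
$$\sum\nolimits_\mu q_\mu\left(1+\tfrac12+\dots+\tfrac1{N_\mu}\right),$$
so profitable deviations cannot cycle. Moreover, no user is ever indifferent between two nodes at a pure profile if $q_\mu/k\neq q_{\mu'}/l$ for all $\mu\ne\mu'$ and $1\le k,l\le N$. This holds for almost all strengths.

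Without noise, the expected potential is a Lyapunov function. With noise, its drift acquires an Itô correction of indefinite sign that grows with the noise variance, and this argument fails. We will instead obtain convergence from the general description of limit sets, using only the absence of cycles.

## III. Preliminaries

### A. Games, Faces and Better Replies

A game has players $i=1,\dots,N$ with finite strategy sets $\mathcal S_i$ and payoffs $u_i$, extended multilinearly to $\Delta=\prod_i\Delta(\mathcal S_i)$. We put $n=\sum_i|\mathcal S_i|$ and $d=\dim\Delta=n-N\ge1$. The payoff of strategy $\mu$ is $v_{i\mu}(x)=u_i(x_{-i};\mu)$.

A *subgame* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq\mathcal S_i$. It spans the closed *face* $\Delta_B=\prod_i\Delta(B_i)$, whose dimension is $\dim B=\sum_i(|B_i|-1)$.

An edge $\{\alpha,\beta\}$ joins two profiles that differ only for one player $i$. The game has *no ties* if $u_i(\alpha)\neq u_i(\beta)$ for every edge, which is a generic condition. Each edge is then an *arc* $\alpha\to\beta$, directed toward the profile that $i$ prefers. A directed cycle is an *improvement cycle*. A directed graph is *strongly connected* if every vertex can be reached from every other one.

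### B. Exponential Learning with Noisy Scores

The scores $U(t)\in\mathbb R^n$ start at an arbitrary point and follow
$$dU=v(X)\,dt+dM,\qquad dM=\sigma(X)\,dW,\qquad X=Q(U).\tag{1}$$
Here $Q_{i\mu}(y)=e^{y_{i\mu}}/\sum_{\mu'}e^{y_{i\mu'}}$, $W$ is a standard Wiener process, and the matrix $\sigma$ is smooth on $\Delta$. Throughout, we assume that $\Sigma=\sigma\sigma^\top$ satisfies:

**(A1)** $\Sigma(x)$ is positive definite for every $x\in\Delta$.

**(A2)** For all players $i,j$, including $i=j$, the block $\Sigma_{ij}(x)$ depends on neither $x_i$ nor $x_j$.

This covers every constant positive definite covariance. It also covers the independent shocks of [7] whenever their intensities $\eta_{i\mu}$ are smooth, positive and, like $v_{i\mu}$ itself, functions of the opponents' strategies alone. The models of [7], [11] allow more general state dependence, but proposition 1 shows that (A2) cannot be dropped.

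Constant learning rates are absorbed by rescaling $u_i$ and $\sigma$. The multi-population aggregate-shocks dynamics [19] with constant intensities are also of the form (1), for the modified payoffs $v_{i\mu}-\eta_{i\mu}^2/2$ (cf. [20]).

Our object is the random *limit set*
$$\Lambda=\bigcap\nolimits_{t\ge0}\overline{\{X(s):s\ge t\}}.$$

The *gap* of strategy $\mu$ of player $i$ at $y\in\mathbb R^n$ is $\max_{\mu'}y_{i\mu'}-y_{i\mu}$. For $r>0$, let $S(y,r)$ be the subgame of strategies with gap less than $r$, and let
$$D_B(r)=\{y:S(y,r)\subseteq B\}.$$
A profile $\alpha$ *leads by* $r$ if $S(y,r)=\{\alpha\}$. Small perturbations of $y$ can only enlarge $S(y,r)$. Hence, along a continuous path, $S(\cdot,r)$ is constant on any interval on which its dimension is constant.

Let $V_B\subseteq\mathbb R^n$ be the space of vectors that vanish outside $B$ and sum to zero for each player, and let $\pi_B$ be the orthogonal projection onto it. The logit map $Q^B$ of the subgame is a homeomorphism from $V_B$ onto the relative interior of $\Delta_B$, and
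$$|Q(y)-Q^B(\pi_By)|\le Ce^{-r}\le C/r\qquad\text{for }y\in D_B(r).\tag{2}$$

## IV. The Spreading of the Scores

Near the face $\Delta_B$, the projection $\pi_BU$ resembles the *face process*
$$dZ^B=\pi_Bv(Q^B(Z^B))\,dt+\pi_B\sigma(Q^B(Z^B))\,dW.\tag{3}$$
Both (1) and (3) have generators of the form
$$\mathcal Lf=\tfrac12\operatorname{div}(a\nabla f)+b\cdot\nabla f,\qquad\operatorname{div}b=0,\tag{4}$$
where $a$ is uniformly elliptic and $a,b$ are bounded together with all their derivatives. Indeed, choose orthonormal coordinates player by player. Then $\partial_kb_k=0$ because $v_i$ does not depend on $x_i$, and $\partial_ka_{kl}=0$ by (A2).

We use the following standard facts, which also hold in the presence of a smooth bounded killing rate with bounded derivatives. The transition densities are smooth. On compact subintervals of $(0,\infty)$, they and their first two spatial derivatives have Gaussian upper bounds [21], and the densities have Gaussian lower bounds [22]. These bounds are uniform in the starting point.

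*Lemma 1 (Nash):* A diffusion (4) in $\mathbb R^k$ has transition density at most $Cs^{-k/2}$ at time $s$. If its initial density is $f$, its density at time $s$ is at most $Cs^{-k/(2p)}\|f\|_p$, for $1\le p<\infty$.

*Proof:* The drift does not contribute to the energy identity $\frac{d}{ds}\|f_s\|_2^2=-\int\langle a\nabla f_s,\nabla f_s\rangle$. Nash's inequality $\|f\|_2^{2+4/k}\le C\|\nabla f\|_2^2\|f\|_1^{4/k}$ [14] therefore gives $\|f_s\|_2\le Cs^{-k/4}\|f\|_1$. The adjoint generator has the same form with $-b$ in place of $b$, so duality gives the first claim. The kernel integrates to one in each variable, and the second claim follows from Hölder's inequality. ∎

For a subprobability density $\rho$, let
$$I(\rho)=\int|\nabla\rho|^2/\rho=4\|\nabla\sqrt\rho\|_2^2$$
be its *Fisher information*. Since $\|\sqrt\rho(\cdot+w)-\sqrt\rho\|_2\le|w|\,\|\nabla\sqrt\rho\|_2$, every Borel set $A$ satisfies
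$$\rho(A+w)\le2\rho(A)+|w|^2I(\rho).\tag{5}$$
If $f$ is the marginal of $\rho$ on a $k$-dimensional subspace, then $I(f)\le I(\rho)$ by Cauchy–Schwarz. Consequently,
$$\|f\|_\infty\le\sqrt{I(\rho)}\quad(k=1),\qquad\|f\|_{k/(k-2)}\le CI(\rho)\quad(k\ge3).\tag{6}$$
The first bound uses $\|f\|_\infty\le\int|f'|$. The second is the Sobolev inequality for $\sqrt f$.

The next lemma says that the scores have little Fisher information in total. The killing will be needed in section VI.

*Lemma 2:* Let $T\ge2$, and let $\chi:\mathbb R^n\to[0,1]$ be smooth with bounded derivatives. Kill $U$ at rate $\chi(U(t))$ from time $T/2$ onward, and let $\rho_t$ be the subprobability density of $U(t)$ on survival. Then, with $C$ independent of $\chi$,
$$\int_{T/2}^{5T}I(\rho_t)\,dt\le C\log T.$$

*Proof:* Let $h(t)=\int\rho_t\log(1/\rho_t)$. For $t>T/2$ we have $\partial_t\rho=\frac12\operatorname{div}(a\nabla\rho)-b\cdot\nabla\rho-\chi\rho$. The Gaussian bounds justify integration by parts, and the drift term vanishes:
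$$h'(t)=\frac12\int\frac{\langle a\nabla\rho_t,\nabla\rho_t\rangle}{\rho_t}+\int\chi\rho_t(1+\log\rho_t).$$
Lemma 1 gives $\rho_{T/2}\le C$, so $h(T/2)\ge-C$. Hence
$$c\int_{T/2}^{5T}I(\rho_t)\,dt\le C+h(5T)+\int_{T/2}^{5T}\!\!\int\chi\rho_t\log(1/\rho_t)\,dy\,dt.$$
Now use $\rho\log(1/\rho)\le\rho\log(1/w)+w$ with $w(y)=T^{-n-1}e^{-|y|/T}$. If $\zeta$ is the killing time, then $\rho_{5T}+\int_{T/2}^{5T}\chi\rho_t\,dt$ is the density of $U(5T\wedge\zeta)$. The last two terms above are therefore at most
$$(n+1)\log T+T^{-1}\,\mathbb E|U(5T\wedge\zeta)|+(1+5T)\int w.$$
This is at most $C\log T$, because $v$ and $\sigma$ are bounded. ∎

Finally, we compare the scores with the face process.

*Lemma 3:* There is $\theta\in(0,1)$ such that, for every subgame $B$, all $1\le r\le R$ and all $0<s\le\theta R$,
$$\mathbb P_y\big(S(U(s),r)=S(U(s),R)=B\big)\le C\,\mathbb P_{\pi_By}\big(|Z^B(s)|\le Cr\big)+Ce^{-cR},$$
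uniformly in the starting point $y$.

*Proof:* Drive $Z=\pi_BU$ and $Z^B$ by the same Wiener process, and let $\tau=\inf\{t\ge0:U(t)\notin D_B(R/2)\}$. Before $\tau$, (2) shows that $Z$ solves (3) up to errors $Ce^{-R/2}$ in the coefficients. Itô's formula and Gronwall's lemma give, for small $\theta$,
$$\mathbb E|Z(s\wedge\tau)-Z^B(s\wedge\tau)|^2\le Ce^{-R}e^{C\theta R}\le Ce^{-R/2}.$$

Suppose that $\tau\le s$ and $S(U(s),R)=B$. Then some gap grows from at most $R/2$ to at least $R$ during $[\tau,s]$, so some score changes by at least $R/4$. For small $\theta$, the drift accounts for at most $R/8$ of this change. By the exponential martingale inequality, this event has probability at most $Ce^{-cR}$.

On the event in the statement, $|Z(s)|\le\sqrt n\,r$. Outside an event of probability $Ce^{-cR}$, we therefore have $\tau>s$ and $|Z^B(s)|\le\sqrt n\,r+1$. ∎

## V. The Collapse to Two Dimensions

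We can now state the first main result.

*Theorem 1:* Let $X(t)$ follow (1) in any finite game, and let $\kappa=8^{-d}$. Almost surely,
$$\dim S(U(t),t^\kappa)\le2\qquad\text{for all large }t,$$
and $\Lambda$ is a connected union of closed faces of dimension at most two.

In other words, *play approaches the two-dimensional skeleton of $\Delta$, and its distance from it is eventually at most $Ce^{-t^\kappa}$.*

*Proof:* Let $T$ be large and put $R=T^\kappa$.

*Step 1: time spent near higher faces.* We claim that
$$\int_T^{5T}\mathbb P\big(\dim S(U(t),4R)\ge3\big)\,dt\le\frac{C\log T}{R}.\tag{7}$$
We may assume $d\ge3$. Put $r_0=4R$ and $r_{j+1}=r_j^8$, so that $r_{d-2}\le T/2$.

If $\dim S(y,r_0)\ge3$, then the $d-1$ nested subgames $S(y,r_0),\dots,S(y,r_{d-2})$ have only $d-2$ possible dimensions. Hence $S(y,r_j)=S(y,r_{j+1})=B$ for some $j\le d-3$ and some $B$ of dimension $k\ge3$.

Fix such $j$ and $B$, and put $s=\theta r_{j+1}$. Let $\rho_t$ be the density of $U(t)$. By (6), the density of $\pi_BU(t-s)$ has $L^{k/(k-2)}$ norm at most $CI(\rho_{t-s})$. The Markov property and lemmas 3 and 1 now give
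$$\mathbb P\big(S(U(t),r_j)=S(U(t),r_{j+1})=B\big)\le Cr_j^k\,r_{j+1}^{1-k/2}\,I(\rho_{t-s})+Ce^{-cR}.$$
Since $k\ge3$, we have $r_j^kr_{j+1}^{1-k/2}=r_j^{8-3k}\le1/R$. Integrating in $t$, applying lemma 2 with $\chi=0$, and summing over $j$ and $B$ proves (7).

*Step 2: from time spent to visits.* Consider the first time in $[T,4T]$, if any, at which $U$ enters the set $\{\dim S(\cdot,2R)\ge3\}$. With conditional probability at least $1/2$, no score changes by as much as $R$ during the next unit of time. In that case $\dim S(U,4R)\ge3$ throughout this unit interval. By (7), the probability of such an entry is at most $CR^{-1}\log T$.

These bounds are summable over powers of two. So, almost surely, for all large $T=2^m$,
$$\dim S(U(t),2R)\le2\qquad\text{for all }t\in[T,4T].\tag{8}$$
This proves the first assertion. By (2), $\Lambda$ lies in the two-dimensional skeleton.

*Step 3: whole faces.* Fix $B$ with $\dim B\geq1$, and closed balls $O,O'\subset V_B$ of positive radius. The Gaussian lower bound gives $K,p>0$ such that
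$$\mathbb P_y\big(\pi_BU(1)\in O',\ |U(1)-y|\le K\big)\ge p\qquad\text{whenever }\pi_By\in O.$$
Apply the conditional Borel–Cantelli lemma. Almost surely, if $U$ visits $\pi_B^{-1}(O)\cap D_B(m+2K)$ at arbitrarily late times, then it also visits $\pi_B^{-1}(O')\cap D_B(m)$ at arbitrarily late times. This holds simultaneously for all positive integers $m$ and all rational balls.

Now suppose that $\Lambda$ meets the relative interior of $\Delta_B$. Along some sequence of times, $\pi_BU$ converges and all gaps outside $B$ diverge. By the preceding paragraph and (2), $\Lambda$ meets $Q^B(O')$ for every rational ball $O'$. Since $\Lambda$ is closed, it contains $\Delta_B$. Finally, the limit set of a continuous path in a compact metric space is connected. ∎

Neither the dimension bound nor the presence of a condition like (A2) is an artifact of the proof.

*Proposition 1:* (a) In every $2\times2$ game whose arcs form a cycle, $\Lambda$ is almost surely the whole square. (b) If (A2) is dropped, $\Lambda$ can almost surely be the whole cube in a $2\times2\times2$ game.

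*Proof:* Let $z_i$ be the difference between the two scores of player $i$. In both cases it suffices to show that the diffusion $z$ is recurrent. We use the standard recurrence theory of [23].

(a) The drift has the form $b=(f(z_2),g(z_1))$. For a suitable sign and constant, the function $H=\pm\left(\int_0^{z_2}f-\int_0^{z_1}g\right)+\text{const}$ is at least $1$ and comparable to $1+|z|$. Its gradient is bounded, and $b\cdot\nabla H=0$.

If $z$ were transient, the potential of a smooth bump function $\phi\ge0$ would give a smooth $w\ge1$ with $\mathcal Lw=-\phi$. Multiply this equation by $\psi^2/w$, where $\psi=(1-\log H/\log m)_+$, and integrate. The drift term vanishes because $\operatorname{div}(\psi^2b)=0$. Completing the square gives
$$\int\psi^2\phi/w\le\tfrac12\int\langle a\nabla\psi,\nabla\psi\rangle\le C/\log m.$$
Letting $m\to\infty$ yields a contradiction.

(b) Take zero payoffs. Give the two scores of player $i$ the shocks $\pm\frac12(X_{i1}-X_{i2})\,dW_0$, where $W_0$ is common to all players, and add small independent shocks to all scores. Then (A1) holds, and
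$$dz_i=\tanh(z_i/2)\,dW_0+\eta\,dW_i.$$
Put $P_k=\sum_i|z_i|^k$ and $F=\frac1{12}\log P_{12}$. As $|z|\to\infty$, twice the drift of $F$ equals
$$\frac{11P_{10}P_{12}-12P_{11}^2}{P_{12}^2}+O(\eta^2|z|^{-2})+o(|z|^{-2}).$$
The first term is homogeneous of degree $-2$. When $\max_i|z_i|=1$,
$$P_{10}P_{12}-P_{11}^2=\sum_{i<j}|z_iz_j|^{10}(|z_i|-|z_j|)^2\le3\max_{0\le t\le1}t^{10}(1-t)^2\le\tfrac1{12},$$
so its numerator is at most $\frac{11}{12}-1<0$. For small $\eta$, $F$ therefore has negative drift outside a ball. Since $F\to\infty$ at infinity, $z$ is recurrent. ∎

## VI. The Emergence of Better Replies

Theorem 1 describes the geometry of the limit set. Our second result relates it to the players' preferences.

*Theorem 2:* Let $X(t)$ follow (1) in a game without ties. Almost surely, the vertices and arcs contained in $\Lambda$ form a strongly connected graph. Consequently, exactly one of the following occurs:

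1. $X(t)$ converges to a strict Nash equilibrium.
2. $\Lambda$ is a connected union of improvement cycles, together with some (possibly no) triangles and squares, all of whose edges lie on these cycles.

This answers the question raised by the simulations of [7], for the continuous-time model under (A1) and (A2).

*Corollary 2.1:* If a game has no ties and no improvement cycles, then $X(t)$ converges almost surely to a strict Nash equilibrium, from every initial score and at every noise level. This includes all ordinal potential games without ties, and the wireless game of section II for almost all node strengths.

The difficulty lies at the two-dimensional faces. Play may keep returning to the middle of such a face, and then all its vertices belong to $\Lambda$. This includes any vertex that no arc of the face points to. We must show that such a vertex is also reached by better replies through the rest of the game.

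### A. Play Near a Two-Dimensional Face

Throughout, $T$ is a large power of two, and
$$\varepsilon=\kappa/100,\qquad\ell=T^{30\varepsilon},\qquad L=T^{50\varepsilon},\qquad R=T^{100\varepsilon}.$$
Thus $\ell\ll L\ll R$ and $L/\ell+\sqrt L\log T=o(\ell)$.

Play is *committed* to $\alpha$ at time $t\ge1$ if $\alpha$ leads by $t^\varepsilon$. A *transition* from $\alpha$ to $\beta$ is an open interval of uncommitted times whose endpoints are committed to $\alpha$ and $\beta$ respectively. It is a *crossing* if $\alpha\to\beta$ is an arc and $S(U(t),t^\varepsilon)=\{\alpha,\beta\}$ throughout.

Let $G_T$ be the event that
$$|M(t)-M(s)|\le(1+\sqrt{t-s})\log T\qquad\text{for all }0\le s\le t\le5T.$$
The exponential martingale inequality, applied on all intervals with integer endpoints, gives $\mathbb P(G_T^c)\le CT^2e^{-c\log^2T}$. On $G_T$,
$$|U(t)-U(s)|\le C(t-s+\log^2T).\tag{9}$$

Let $\delta>0$ be the smallest payoff gain along an arc. Suppose that $U\in D_B(\log T)$ throughout $[s,t]$, and that player $i$ prefers $\mu$ to $\mu'$ against all opponent profiles in $B$. By (2), the drift of $\xi=U_{i\mu}-U_{i\mu'}$ is then at least $3\delta/4$. So, on $G_T$,
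$$\xi(t)-\xi(s)\ge\tfrac\delta2(t-s)-C\log^2T.\tag{10}$$

Now fix a two-dimensional subgame $B$ and write $Z=\pi_BU$. A profile is a *source* of $B$ if no arc of $B$ enters it, and a *sink* if none leaves it. There are three types of subgame:

- *Solvable:* a triangle, or a square in which one of the two players has a dominant strategy. It has one source, one sink and no cycle.
- *Coordination:* a square with two sources and two sinks, and an arc from each source to each sink.
- *Cyclic:* a square whose arcs form a cycle.

The plane $V_B$ is divided into closed sectors $C_\alpha$, $\alpha\in B$, according to which profile has the highest scores. Adjacent sectors meet along a ray, the *wall* of the corresponding edge. We consider the polygonal flow with velocity $b_\alpha=\pi_Bv(\alpha)$ in $C_\alpha$.

If $\alpha\to\beta$ is an arc of player $i$, the linear form $z_{i\beta_i}-z_{i\alpha_i}$ takes the same positive value on $b_\alpha$ and $b_\beta$. Orbits therefore cross walls transversally, in the direction of the arcs. A profile $\alpha$ is a sink exactly when $b_\alpha\in C_\alpha$, and a source exactly when $-b_\alpha\in C_\alpha$. In these cases we put $\omega_\alpha=b_\alpha$ and $\omega_\alpha=-b_\alpha$, respectively. Since there are no ties, $\omega_\alpha$ is interior to $C_\alpha$.

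By transversality, an orbit through a nonzero point of a wall never meets the origin. If $B$ is not cyclic, it crosses finitely many walls, so it comes from a source sector and ends in a sink sector. We call such an orbit $\gamma:\mathbb R\to V_B$ a *route*.

If $B$ is cyclic, the flow of the two score differences has the form $\dot z_1=f(\operatorname{sgn}z_2)$, $\dot z_2=g(\operatorname{sgn}z_1)$. It conserves the definite function $z_2f-z_1g$, so its orbits are closed quadrilaterals around the origin. In this case a *route* consists of two turns of such an orbit.

The dilated route $\gamma_\ell(s)=\ell\gamma(s/\ell)$ is again an orbit. The next lemma shows that the scores follow it, in both directions of time.

*Lemma 4:* For each route $\gamma$ there is a constant $K$ such that the following holds on $G_T$, for every small fixed $\lambda>0$ and all large $T$. Suppose that $t\in[T/2,4T]$, $U(t)\in D_B(R/2)$, and $|Z(t)-\gamma_\ell(s_0)|\le\lambda\ell$ for some $|s_0|\le2L$. Then, for all $|s|\le2L$ in the domain of $\gamma_\ell$,
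$$U(t+s-s_0)\in D_B(R/4),\qquad|Z(t+s-s_0)-\gamma_\ell(s)|\le K\lambda\ell.$$
Moreover, every arc whose wall is met by $\gamma$ is crossed during $[T/3,5T]$.

*Proof:* The first inclusion follows from (9). Cut the route midway between successive meetings with walls. This gives finitely many pieces, each associated with one arc $e$, say $\alpha\to\beta$ for player $i$. Along the dilated piece, the strategy of $B$ not used by $e$ has gap at least $c_0\ell$, for some $c_0>0$. This also holds on unbounded pieces, because their directions are interior to their sectors.

Suppose that the error is at most $\lambda'\ell$ at one time of a piece, where $\lambda'$ is a small constant. Follow the piece in either direction while the error remains below $c_0\ell/4$. Then $U\in D_e(c_0\ell/2)$. By (2), the coordinate $\xi=z_{i\beta_i}-z_{i\alpha_i}$ has drift $u_i(\beta)-u_i(\alpha)+O(1/\ell)$ along $Z$. Along the route, its velocity is exactly $u_i(\beta)-u_i(\alpha)$. The two values of $\xi$ thus differ by at most $2\lambda'\ell+o(\ell)\le3\lambda'\ell$.

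The route has $|\xi|\le4\lambda'\ell$ for a time at most $8\lambda'\ell/\delta$. At all other times, the profile of the route's sector leads by $\lambda'\ell$ at $U$, so the two drifts agree up to $O(1/(\lambda'\ell))$. The total error is therefore at most $C\lambda'\ell+o(\ell)$. This is below $c_0\ell/4$, so the estimate holds on the whole piece. Iterating over the pieces proves the bound.

For small $\lambda$, on each piece $U$ passes from a lead of order $\ell$ for $\alpha$ to a lead of order $\ell$ for $\beta$, while staying in $D_e(c_0\ell/2)$. Since $T^\varepsilon\ll\ell$, this passage contains a crossing. ∎

### B. A Face Cannot Be Visited Without Its Edges

Let $B$ be a solvable or coordination subgame, and let $\alpha$ be one of its sources. Define
$$\mathcal A=\{y:\ S(y,T^\varepsilon)=\{\alpha\},\quad S(y,T^{2\varepsilon})=S(y,2R)=B\}.$$
At these scores, $\alpha$ still leads, but $Z$ is close to the origin.

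*Proposition 2:* Let $e$ be any arc of $B$. The probability that $U$ visits $\mathcal A$ during $[5T/4,3T]$ while $e$ is not crossed during $[T/3,5T]$ is at most $CT^{-5\varepsilon}$.

The idea is to kill the paths that are about to cross $e$. Surviving paths that pass near the origin then run alongside a depleted region, and this costs Fisher information. So there are few such passages, and each is unlikely to hit a target as small as $\mathcal A$.

*Proof: Step 1: killing.* Choose a route $\gamma$ through the wall of $e$, and $\lambda$ as in lemma 4. Let $A_\lambda$ be the closed $\lambda\ell$-neighborhood of $\gamma_\ell([-2L,-L])$. By mollifying an indicator, choose $\chi$ as in lemma 2, equal to $1$ on $D_B(R)\cap\pi_B^{-1}(A_{\lambda/2})$ and to $0$ outside $D_B(R/2)\cap\pi_B^{-1}(A_\lambda)$.

Let $\zeta$ be the killing time, constructed with an independent exponential clock. On $G_T$, if $e$ is not crossed during $[T/3,5T]$, then lemma 4 gives $\chi(U)=0$ on $[T/2,4T]$. Hence $\zeta>4T$.

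Define a measure on $V_B$ by
$$\nu(A)=\int_T^{4T}\mathbb P\big(\zeta>t,\ U(t)\in D_B(R),\ Z(t)\in A\big)\,dt.$$
The total probability of being killed is at most one, so $\nu(A_{\lambda/2})\le1$.

Let $\nu'$ be defined in the same way with $R/4$ in place of $R$. If $|Z|\le CL$ and $U\in D_B(R/4)\setminus D_B(R)$, then $S(U,R)$ strictly contains $B$. By (7), it follows that
$$\nu'(A)\le\nu(A)+1\qquad\text{for }A\subseteq\{|z|\le CL\}.\tag{11}$$
A translation by $w\in V_B$ with $|w|\le C\ell$ maps $D_B(R)$ into $D_B(R/4)$. So (5), lemma 2 and (11) give, for the same sets $A$,
$$\nu(A+w)\le2\nu(A)+C\ell^2\log T.\tag{12}$$

*Step 2: occupation of tubes.* Let $\beta$ be a source or a sink. A *tube at $\beta$* is a set
$$\{s\omega_\beta:L\le s\le2L\}+\ell O,$$
where $O\subset V_B$ is a closed disc of positive radius that does not depend on $T$. Call a tube *light* if its $\nu$-measure is $O(\ell^2\log T)$. Each tube at $\beta$ is covered by boundedly many translates of any other one, by vectors of length $O(\ell)$. By (12), if one tube at $\beta$ is light, then all are, and we call $\beta$ light.

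Suppose that some route $\gamma'$ runs from a source $\beta$ to a sink $\beta'$. Neighborhoods of $\gamma'_\ell([-2L,-L])$ and $\gamma'_\ell([L,2L])$ with radii proportional to $\ell$ are tubes at $\beta$ and $\beta'$. On $G_T$, lemma 4 shows that if $U(t)\in D_B(R)$ and $Z(t)$ is in a thin tube $A$ of the first kind, then $U(t+3L)\in D_B(R/4)$ and $Z(t+3L)$ is in a tube $A'$ of the second kind. Shifting time by $3L$ loses at most $3L$ of the interval $[T,\zeta\wedge4T)$. Hence
$$\nu(A)\le\nu'(A')+3L+3T\,\mathbb P(G_T^c).$$
By (11) and $L\le\ell^2$, if $\beta'$ is light, then so is $\beta$. Shifting by $-3L$ proves the converse.

The set $A_{\lambda/2}$ is a light tube at the source of $\gamma$. A solvable subgame has no other source, and in a coordination square each source is joined to each sink by a route. In both cases, $\alpha$ is light.

*Step 3: hitting the target.* Define $\mathcal A'$ like $\mathcal A$, with the three thresholds replaced by $T^\varepsilon/2$, $2T^{2\varepsilon}$ and $3R/2$. On $G_T$, a visit to $\mathcal A$ is followed by a unit of time in $\mathcal A'$. The probability in the statement is thus at most
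$$\mathbb P(G_T^c)+\int_{5T/4}^{3T+1}\mathbb P\big(G_T,\ \zeta>t,\ U(t)\in\mathcal A'\big)\,dt.\tag{13}$$

Work on the event in the integrand, and let $0\le s\le2L$. By (9), $U(t-s)\in D_B(R)$. Since $\alpha$ is a source, every alternative strategy in $B$ is a better reply to $\alpha$. Apply (10) backward from $t$, for as long as $\alpha$ leads by $\log T$. It shows that $\alpha$ leads by $T^\varepsilon/4+\delta s/2$ at time $t-s$, so this holds for all $s\le2L$. By (2), the drift of $Z$ at time $t-s$ is $b_\alpha+O(1/(1+s))$. Consequently,
$$|Z(t-s)-s\omega_\alpha|\le CT^{2\varepsilon}+C\sqrt L\log T\le\ell.$$

Let $O_s$ be the closed disc of radius $\ell$ around $s\omega_\alpha$. We have shown that the event in the integrand implies
$$E_t=\{\zeta>t-L,\text{ and }U(t-s)\in D_B(R),\ Z(t-s)\in O_s\text{ for all }s\in[L,2L]\}.$$
This event is determined by time $t-L$. Given the past at that time, lemmas 3 and 1, with $k=2$, bound the probability of $U(t)\in\mathcal A'$ by $CT^{4\varepsilon}/L$. So the integrand in (13) is at most $CT^{4\varepsilon}L^{-1}\mathbb P(E_t)$.

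For each $s\in[L,2L]$, we have $\int_{5T/4}^{3T+1}\mathbb P(E_t)\,dt\le\nu(O_s)$. The discs $O_s$ fill a tube at $\alpha$, and each point belongs to $O_s$ for a set of parameters $s$ of length at most $C\ell$. Averaging over $s$ and using step 2 gives
$$\int_{5T/4}^{3T+1}\mathbb P(E_t)\,dt\le\frac{C\ell}{L}\,\ell^2\log T.$$
The integral in (13) is therefore at most $CT^{4\varepsilon}\ell^3L^{-2}\log T=CT^{-6\varepsilon}\log T$. ∎

### C. From Transitions to Improvement Cycles

It remains to classify the transitions and put them together.

*Lemma 5:* Almost surely, play is committed at arbitrarily late times, and every sufficiently late transition $(s,t)$ from $\alpha$ to $\beta$ is of one of the following kinds. Here $r=s^\varepsilon$, and $T$ is the power of two with $s\in[3T/2,3T)$.

1. *Idle:* $\beta=\alpha$, and $\alpha$ leads by $r/2$ throughout.
2. *A crossing.*
3. *A corner:* for some two-dimensional subgame $B$, we have $S(U,Cr)=S(U,2R)=B$ on $[s,t]$. The profile $\alpha$ is not a sink of $B$, and $B$ contains a directed path from $\alpha$ to $\beta$, possibly of length zero.

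*Proof:* Applying (6) to score differences gives $\mathbb P(\dim S(U(t),R)\ge1)\le CR\sqrt{I(\rho_t)}$, where $\rho_t$ is the density without killing. By lemma 2 and Cauchy–Schwarz, the integral of this probability over $[T,4T]$ is at most $CR\sqrt{T\log T}$. Since $R\le T^{1/8}$, Markov's inequality and Borel–Cantelli give, almost surely for all large $T$,
$$\operatorname{Leb}\{t\in[T,4T]:\dim S(U(t),R)\ge1\}\le T^{3/4}.\tag{14}$$
We may also assume $G_T$ and (8). By (14), commitments occur at arbitrarily late times, and $t-s\le T^{3/4}$. So the commitment threshold is $r+o(1)$ on $[s,t]$, and $\dim S(U,2r)\ge1$ there.

Suppose first that $\dim S(U,2r)=1$ throughout $[s,t]$. Then this subgame is a fixed arc. Let $\xi$ be the score of its better strategy minus that of its worse one. We have $|\xi|\le r+o(1)$ on $[s,t]$ and $|\xi|=r+o(1)$ at both ends. By (10), $\xi$ never decreases by more than $C\log^2T$. The transition is therefore idle or a crossing.

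Suppose instead that $\dim S(U,2r)=2$ at some time of $[s,t]$. On any subinterval where the dimension is one, the arc is fixed and $|\xi|<2r$, so by (10) this subinterval has length at most $Cr$. Every time in $[s,t]$ is thus within $Cr$ of a time at which the dimension is two. By (9) and (8), $S(U,Cr)$ has dimension exactly two on $[s,t]$, for a suitable $C$. It is therefore a fixed subgame $B$, equal to $S(U,2R)$.

If $\alpha$ is a sink of $B$, apply (10) for as long as $\alpha$ leads by $r/2$. Its lead stays above $r-C\log^2T$, so the transition is idle. If $\beta$ is a source, the same argument, run backward from $t$, again shows that the transition is idle.

In the remaining cases, suppose that $\beta$ cannot be reached from $\alpha$ in $B$. We claim that, for some $i$, the strategy $\alpha_i$ strictly dominates $\beta_i$ within $B$. This is immediate in a triangle. In a square, the set reachable from $\alpha$ cannot have one element, since $\alpha$ is not a sink. Nor can it have three, since $\beta$ is not a source. It is therefore an edge, and both arcs joining it to the opposite edge point toward it. This proves the claim. But then (10) prevents $U_{i\alpha_i}-U_{i\beta_i}$ from falling from at least $r$ to at most $-r$, a contradiction. ∎

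*Proof of theorem 2:* We first show that, almost surely, every sufficiently late corner in a subgame $B$ is accompanied by crossings of all arcs of $B$ during $[T/3,5T]$. We use the notation and the almost sure events of lemma 5.

The identity $S(U,2R)=B$ persists, forward and backward from $s$ within $[T,4T]$, as long as $|Z|\le R/2$. Indeed, while the gaps outside $B$ are positive, those inside $B$ are at most $R$. Then (8) forces the outside gaps to be at least $2R$, and continuity gives the assertion.

Suppose that $B$ is cyclic, and fix a route $\gamma$. At time $s$, $Z$ is inside the closed curve $\gamma_\ell$. By (14), it reaches this curve within time $T^{3/4}$. Lemma 4 then gives all four crossings.

Suppose that $B$ is not cyclic. By proposition 2 and Borel–Cantelli, it suffices to find a visit during $[5T/4,3T]$ to the set $\mathcal A$ of some source. There are three cases.

- In a coordination square, $\alpha$ is not a sink, so it is a source and $U(s)\in\mathcal A$.
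- In a triangle, (10) shows that the source leads by $r$ at time $s-C_1r$, for a large constant $C_1$.
- In a solvable square, (10) shows that the dominated strategy is ahead by $r$ on $[s-C_2r,s-C_1r]$, for a large $C_1$ and any fixed $C_2>C_1$. Apply (10) to the other player on this interval. For large $C_2$, the source leads by $r$ at time $s-C_2r$.

In the last two cases, (9) gives $|Z|\le Cr\ll T^{2\varepsilon}$ between the time found and $s$, so that time is a visit to $\mathcal A$. This proves the claim about corners.

Let $V$ be the nonempty set of profiles to which play commits at arbitrarily late times. Let $E$ be the set of arcs crossed at arbitrarily late times. Their endpoints belong to $V$. After some random time, all commitments are in $V$, all crossings are in $E$, and every corner occurs in a subgame whose arcs all belong to $E$.

By lemma 5, each late transition from $\alpha$ to $\beta$ then yields a path in $E$ from $\alpha$ to $\beta$. The sets of times committed to different profiles are closed and disjoint, so the committed profile changes only across transitions, and only finitely often on a bounded interval. Since every profile in $V$ recurs, $(V,E)$ is strongly connected.

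We next identify this graph with that of $\Lambda$. Clearly $V\subseteq\Lambda$. During a crossing, the two competing scores are equal at some time, so the midpoint of each arc of $E$ lies in $\Lambda$. By theorem 1, so does the whole arc. Conversely, lemma 5 and (2) show that $X(t)$ approaches the union of $V$, the arcs of $E$, and the two-dimensional faces whose arcs all belong to $E$. So $\Lambda$ has no other vertices or arcs.

If $E\neq\emptyset$, strong connectivity places each arc on an improvement cycle within $\Lambda$, which gives the second alternative. If $E=\emptyset$, then $X(t)$ converges to a single profile $\alpha$. Since $M(t)/t\to0$, for each $\mu\ne\alpha_i$ we have
$$\big(U_{i\alpha_i}(t)-U_{i\mu}(t)\big)/t\to u_i(\alpha)-u_i(\alpha_{-i};\mu).$$
This limit is nonnegative because $\alpha$ leads, and nonzero because there are no ties. Hence $\alpha$ is a strict Nash equilibrium. ∎

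## VII. Beyond Exponential Weights

The two theorems do not depend on the exponential tails of the logit map. For $q\ge1$, consider the choice map
$$Q_{i\mu}(y)=(\lambda_i-y_{i\mu})^{-q},\tag{15}$$
where $\lambda_i>\max_\mu y_{i\mu}$ is chosen so that the probabilities sum to one. Up to a constant learning rate, this is regularized learning with the log-barrier when $q=1$, and with a Tsallis entropy when $q>1$.

*Theorem 3:* If $\Sigma$ is constant and positive definite, theorems 1 and 2 also hold for the choice maps (15).

*Proof:* We have $1\le\lambda_i-\max_\mu y_{i\mu}\le|\mathcal S_i|$. By the implicit function theorem, $Q$ is smooth with bounded derivatives, and so is its analogue $Q^B$ for each subgame. A strategy with gap $r$ has probability at most $1/r$, and $Q_{i\mu}(y)\le Q^B_{i\mu}(\pi_By)$ for $\mu\in B_i$. This gives (2) with the bound $C/r$. The identity $y_{i\mu}-y_{i\mu'}=Q_{i\mu'}^{-1/q}-Q_{i\mu}^{-1/q}$ gives the description of convergence to the relative interior of a face that was used in step 3 of theorem 1.

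The proofs used the exponential bound in (2) only for the coupling in lemma 3, which we now replace. Let $\tilde Z$ equal $Z$ until $\tau$ and follow (3) afterward. Then $\tilde Z$ has the covariance of the face process, and an additional adapted drift of size at most $C/R$. By Girsanov's theorem, it has the law of $Z^B$ on $[0,s]$ under a measure $\mathbb P'$ with density $\exp(J_s-\frac12\langle J\rangle_s)$. Here $J$ is a continuous martingale with $\langle J\rangle_s\le Cs/R^2\le C/R$. Thus $\mathbb P(J_s<-1)\le e^{-cR}$, and every event $A$ satisfies $\mathbb P(A)\le C\,\mathbb P'(A)+e^{-cR}$. The estimate involving $\tau\le s$ is unchanged, so lemma 3 follows. ∎

## VIII. Conclusions and Future Work

Noise gives exponential learning a simple global structure. In every game, play collapses onto faces of dimension at most two. In games without ties, it can fail to converge to a strict equilibrium only by circulating on improvement cycles.

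We have not determined which strongly connected sets are selected. They need not be closed under better replies. For example, add to Matching Pennies, whose rows pay $(1,-1)$ and $(-1,1)$, a third row paying $(\frac12,-2)$, with distinct payoffs for the column player. This row is strictly dominated and dies out, although it is a better reply at one profile of the surviving cycle.

Our proofs also leave open the extension of theorem 2 to games with ties, and the case of independent shocks whose intensity depends on a player's own strategy. They do not cover the discrete-time scheme with simultaneous updates, which need not preserve volume. Finally, the exponent $\kappa$ has not been optimized, and corollary 2.1 gives no bound on how the convergence time grows with the number of users.
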